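# Two Independence Relations Suffice for Every Arrowhead in Anytime Causal Discovery with Latent Confounders and Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery orients edges with rules that feed on one another, so one arrowhead can rest on tests spread over the whole graph. We prove that this is never necessary. Consider an acyclic model with arbitrary latent confounders and selection bias, and a perfect conditional independence (CI) oracle limited to conditioning sets of size $k$. Every arrowhead entailed by the oracle's answers already follows from at most two independence relations and $k+2$ dependence relations, among at most $2k+3$ variables. No sparsity is assumed, and for $k\ge1$ the numbers two and $2k+3$ are optimal. Whenever the answers reveal selection bias, $2k$ variables reveal it. Tails placed by the standard orientation rules up to R7 follow from $O(k^2)$ variables, whereas other tails can require a third of all the variables, even for $k=2$. We obtain an orientation algorithm without propagation. It is sound after any partial search for separating sets, and finds every entailed arrowhead after an exhaustive one.

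## 1 Introduction

When latent confounders and selection bias may be present, the causal information carried by CI relations is summarized by a partial ancestral graph (PAG). Tests with large conditioning sets are costly and unreliable. Anytime algorithms therefore raise the conditioning set size one step at a time, and report a PAG after each step (Spirtes, 2001). The iterative causal discovery (ICD) algorithm of Rohekar et al. (2021) adds a locality principle: a separating set of size $k$ is sought within distance $k$ of the tested pair. Its aim is stable causal conclusions drawn from few, small tests.

Small tests do not by themselves make the evidence for a conclusion small. An arrowhead may be derived through a chain of orientation rules as long as the graph, with new separating sets used at every step. This raises a basic question. *How much evidence does a conclusion reached at iteration $k$ require?*

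In this paper we answer the question for edge-marks, assuming an acyclic model and a perfect oracle.

- Every arrowhead has a witness that uses at most two independence relations and $2k+3$ variables (Theorem 1). Both numbers are optimal for $k\ge1$ (Proposition 1).
- Detectable selection bias has a witness on $2k$ variables. Tails placed by rules R1–R7 of Zhang (2008) have witnesses on $O(k^2)$ variables (Theorem 2).
- For the remaining tails there is no bound in terms of $k$ (Proposition 2). Nor can $k$ be replaced by the degree of the graph (Proposition 3).

So the size of the conditioning sets controls the *number of variables* behind an arrowhead. It does not control their *distance* in the way that ICD assumes. In Section 3.3, one ICD iteration turns a correct PAG into a graph with a false arrowhead.

## 2 Related Work

FCI is complete for arrowheads with rules R0–R4, and for all edge-marks with R5–R10 added (Ali et al., 2005; Zhang, 2008). Spirtes (2001) introduced its anytime version. Without hidden variables, the information in small conditioning sets was studied by Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023). Our Lemma 1 adapts the closure constructions of Spirtes and Kocaoglu.

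The closest work is that of Claassen and Heskes (2011). They derive all arrowheads from two logical rules, which go back to Spirtes et al. (1999) and appear here as Lemma 2. Their second rule takes an earlier conclusion as its input, so it is applied recursively. We show that one application is always enough, and that it needs no larger conditioning set than the chain it replaces.

The Y-structure (Mani et al., 2006) and its variants under selection bias (Versteeg et al., 2022) are small patterns that are sufficient for a causal conclusion. Theorem 1 says that conditional versions of the v-structure and the Y-structure are also necessary for an arrowhead.

The two dependence tests with which we recognize a collider are those of RFCI (Colombo et al., 2012). Shiragur et al. (2024) and Franquesa Monés et al. (2026) use related tests to recognize downstream nodes, with no hidden variables and with conditioning sets of unrestricted size. Jahn et al. (2026) study the control of false discoveries by a conservative form of the PC algorithm.

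## 3 Anytime Orientation from Small Witnesses

We give definitions, then the algorithm and an example. We then establish correctness and discuss efficiency and stability.

### 3.1 Preliminaries

Let $\mathcal D(\mathbf O,\mathbf S,\mathbf L)$ be a directed acyclic graph (DAG) over observed, selection and latent variables, and let $n=|\mathbf O|$. For observed variables, $X\perp Y\mid\mathbf Z$ means that $\mathbf Z\cup\mathbf S$ d-separates $X$ and $Y$. Under the causal Markov and faithfulness assumptions, this is conditional independence in the selected population. The *order* of the relation is $|\mathbf Z|$.

We write $X\perp Y\mid[\mathbf Z]$, and call $\mathbf Z$ *irreducible*, if $\mathbf Z$ separates the pair and no set $\mathbf Z\setminus\{Z\}$ with $Z\in\mathbf Z$ does.

Let $\mathrm{An}(\mathbf W)$ be the set of observed ancestors of $\mathbf W\cup\mathbf S$, where each node is its own ancestor. In particular, $\mathrm{An}(\emptyset)$ consists of the observed ancestors of selection.

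**Definition 1 (Entailment).** Two DAGs are *$k$-equivalent on* $\mathbf W\subseteq\mathbf O$ if they agree on all relations of order at most $k$ among the variables of $\mathbf W$. A statement is *$k$-entailed by* $\mathbf W$ if it holds in every DAG, with any latent and selection variables, that is $k$-equivalent to $\mathcal D$ on $\mathbf W$. We omit $\mathbf W$ when it is $\mathbf O$.

**Definition 2 (The graph $\mathcal P_k$).** A pair is *$k$-inseparable* if no set of size at most $k$ separates it. The graph $\mathcal P_k$ has an edge for every such pair. On the edge between $C$ and $D$, the mark at $D$ is an arrowhead if $D\notin\mathrm{An}(C)$ is $k$-entailed. It is a tail if $D\in\mathrm{An}(C)$ is $k$-entailed, and a circle otherwise.

Thus $\mathcal P_k$ is the most informative $k$-representing PAG, and $\mathcal P_{n-2}$ is the completed PAG.

**Definition 3 (Collider set).** For an independence relation $\iota=(X\perp Y\mid\mathbf Z)$, let
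$$\mathrm{Col}(\iota)=\{V\in\mathbf O\setminus(\mathbf Z\cup\{X,Y\}):\ V\not\perp X\mid\mathbf Z\ \text{ and }\ V\not\perp Y\mid\mathbf Z\}.$$

### 3.2 Witness Orientation Algorithm

**Definition 4 (Witness).** A *witness of order $k$* for the ordered pair $(C,D)$ is a relation $\iota=(X\perp Y\mid\mathbf Z)$ with $|\mathbf Z|\le k$ and $D\in\mathrm{Col}(\iota)$, for which one of the following holds.

- **(V)** $C\in\{X,Y\}\cup\mathbf Z$.
- **(Y)** $A\perp D\mid[\mathbf Z']$ for some $A\in\{X,Y\}\cup\mathbf Z$ and some $\mathbf Z'$ with $C\in\mathbf Z'$ and $|\mathbf Z'|\le k$.

A witness makes no reference to a graph. It consists of at most two independence relations and $k+2$ dependence relations, on at most $2k+3$ variables.

Algorithm 1 starts from a list $\mathcal R$ of independence relations, at most one for each pair. The list may come from any search, interrupted at any time. We call $\mathcal R$ *exhaustive* if it has a relation of order at most $k$ for every pair that admits one. To *shrink* a separating set is to drop nodes, one at a time, until it is irreducible.

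**Algorithm 1: Witness orientation**

*Input:* a list $\mathcal R$ of independence relations of order at most $k$, and a CI oracle.

1. Shrink every set in $\mathcal R$. Join all unlisted pairs by edges with circle marks.
2. For each node $V$, compute its *signature* $\sigma(V)=\{\iota\in\mathcal R:V\in\mathrm{Col}(\iota)\}$.
3. For each ordered pair $(A,D)$ with $\sigma(D)\not\subseteq\sigma(A)$, take any $(X\perp Y\mid\mathbf Z)\in\sigma(D)\setminus\sigma(A)$. Put $A$ in $\mathrm{Base}(D)$ if $A\in\{X,Y\}\cup\mathbf Z$ or $A\not\perp D\mid\mathbf Z$.
4. On each edge between $D$ and a node of $\mathrm{Base}(D)$, place an arrowhead at $D$.
5. For each $D$, each set $\mathbf Z$ listed for a pair containing $D$, and each $A\in\mathrm{Base}(D)\setminus\mathbf Z$, test $A\perp D\mid\mathbf Z$. If it holds, shrink $\mathbf Z$ to $\mathbf Z'$ for the pair $(A,D)$. On each edge between $D$ and a node of $\mathbf Z'$, place an arrowhead at $D$.

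No step reads an edge-mark placed by another step.

### 3.3 An Example for the Difference from ICD

Consider the following DAG with 18 nodes, all observed. It has sources $R_1,R_2,R_3$ and nodes $X,Y,W$. Each $R_i$ has two children of its own that are parents of $X$, and two more that are parents of $Y$. In addition, $R_i\to W$ for every $i$, and $Y\to W$.

The two intermediate nodes separate $R_i$ from $X$, and likewise from $Y$. Hence no $R_i$ is adjacent to $X$ or $Y$ in $\mathcal P_2$. A set that separates $X$ from $Y$, or from $W$, must block the paths through each $R_i$. The only such set with at most three nodes is $\mathbf R=\{R_1,R_2,R_3\}$.

Give ICD the correct graph $\mathcal P_2$ and run iteration 3. Each of its conditioning sets must contain a neighbor of a tested node. So it never tests $X\perp Y\mid\mathbf R$, and it keeps the edge between $X$ and $Y$. It does test $X\perp W\mid\mathbf R$, because every $R_i$ is a parent of $W$, and it removes that edge. Since $Y\notin\mathbf R$, it orients $X\,{*}\!\!\to Y\leftarrow\!\!{*}\,W$. This asserts that $Y$ is not a cause of $W$, which is false.

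Lemma 1 of Rohekar et al. (2021), and the anytime guarantee that rests on it, therefore fail as stated. We make no claim about the output of an uninterrupted run. Given the same separating sets, Algorithm 1 finds $Y\notin\mathrm{Col}(X\perp W\mid\mathbf R)$ and places no false arrowhead.

### 3.4 Correctness

We sketch the arguments here. Complete proofs are in Supplementary A.

**Lemma 1.** Any set of $k$-inseparable pairs can be made inseparable by all sets, by adding edges, latent nodes and selection nodes to $\mathcal D$, without changing $\mathrm{An}$ or any relation of order at most $k$. Let $\mathcal G$ be the maximal ancestral graph (MAG) that results when this is done for all such pairs. Then $\mathcal P_k$ is the PAG of $\mathcal G$.

**Lemma 2.** Let $\iota=(X\perp Y\mid\mathbf Z)$.

1. $\mathrm{Col}(\iota)$ is disjoint from $\mathrm{An}(\{X,Y\}\cup\mathbf Z)$ and contains all observed descendants of its members.
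2. If $\mathbf Z$ is irreducible, then $\mathbf Z\subseteq\mathrm{An}(X,Y)$.

For the next two lemmas, let $\mathcal R$ be exhaustive, with irreducible sets. Consider an edge of $\mathcal G$ between $C$ and $D$. We call $(C,D)$ *direct* if $\sigma(D)\not\subseteq\sigma(C)$. A *relay* for $(C,D)$ is a chordless path of $\mathcal G$,
$$A\,{*}\!\!\to C_1\to\cdots\to C_m\to D,\qquad m\ge1,\quad C_m=C,$$
with $\sigma(C_1)=\dots=\sigma(C_m)=\sigma(D)\not\subseteq\sigma(A)$.

**Lemma 3.** If the edge between $C$ and $D$ has an arrowhead at $D$ in $\mathcal P_k$, then $(C,D)$ is direct or has a relay.

The proof shows that each orientation rule preserves this alternative. A relay may be arbitrarily long, and the main step is to cross it with a single test.

**Lemma 4.** Suppose that $(C,D)$ has a relay starting at $A$. Then some set $\mathbf Z$, listed for a pair containing $D$, satisfies $A\perp D\mid\mathbf Z$, and every subset of $\mathbf Z$ that separates $A$ from $D$ contains $C$.

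The difficulty is that a small set separating $A$ from $D$ may cut the relay far from $C$, while the parents of $D$ may be too numerous to condition on. Since the signature is constant along the relay, no new collider appears on it. We use this to show that either $C$ lies in every set separating $A$ from $D$, or the set listed for $(C_{m-1},D)$ also separates $A$ from $D$.

**Theorem 1 (Two independence relations suffice).** Let $\mathcal D(\mathbf O,\mathbf S,\mathbf L)$ be any DAG, let $k\ge0$, and let $C,D$ be adjacent in $\mathcal P_k$. Their edge has an arrowhead at $D$ if and only if $(C,D)$ has a witness of order $k$.

Moreover, with a perfect oracle, every arrowhead placed by Algorithm 1 has a witness and is correct, whatever the list $\mathcal R$. If $\mathcal R$ is exhaustive, the output has exactly the edges and arrowheads of $\mathcal P_k$.

**Corollary 1.** Suppose that an arrowhead of the completed PAG first appears in $\mathcal P_k$. Let $w$ be the least number of variables, including the two endpoints, whose CI relations of all orders entail it. Then
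$$k+2\le w\le 2k+3.$$

The upper bound is Theorem 1. The lower bound holds because relations among $w$ variables have order at most $w-2$. So the iteration at which an arrowhead appears equals, up to a factor of two, the number of variables that must be measured to establish it. For example, in a fully observed DAG with at most $d$ parents per node, every arrowhead of the completed PAG follows from $2d+3$ variables.

We turn to selection bias and tails. A *crossing of order $k$* is a pair of relations $A\perp B\mid[\mathbf Z]$ and $A'\perp B'\mid[\mathbf Z']$, each of order at most $k$, with $A',B'\in\mathbf Z$ and $A,B\in\mathbf Z'$. It involves at most $2k$ variables. The notion is borrowed from the theory of minimal separators in undirected graphs (Parra and Scheffler, 1997).

**Theorem 2.** Let $\mathcal D(\mathbf O,\mathbf S,\mathbf L)$ be any DAG and let $k\ge0$.

1. A crossing of order $k$ exists if and only if no DAG without selection variables is $k$-equivalent to $\mathcal D$.
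2. Every tail of $\mathcal P_k$ placed by one of the rules R1–R7 is $k$-entailed by at most $4k^2+10k+3$ variables.

### 3.5 Efficiency Analysis

Shrinking a set takes at most $k(k+1)/2$ tests. Step 2 takes at most $2n|\mathcal R|$ tests, and step 3 at most $n^2$. Step 5 performs at most $2n|\mathcal R|$ tests, each followed by at most one shrinking. The total is $O((k+1)^2n^3)$, in addition to the search that produced $\mathcal R$. Every conditioning set used is a subset of one already in the list.

### 3.6 Stability

A witness allows an arrowhead to be confirmed apart from the rest of the graph. Suppose that a procedure proposes a witness, and that its at most $k+4$ tests are repeated on fresh data. Assume that each test wrongly rejects a d-separation with probability at most $\alpha$. Assume also that each of the two claimed independence relations, if it is not a d-separation, is accepted with probability at most $\beta$.

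If the arrowhead is false, then by Theorem 1 one particular statement of the witness is false, and its test must err for the witness to pass. A false arrowhead is therefore confirmed with probability at most $\max(\alpha,\beta)$, whatever the size of the graph. Faithfulness enters only through $\beta$, and so only for two statements.

## 4 Tightness of the Bounds

The following constructions are verified in Supplementary B.

**Proposition 1.** For every $k\ge1$ there is a fully observed DAG on $2k+3$ nodes with an arrowhead in $\mathcal P_k$ such that:

1. the relations among a proper subset of the variables never entail it;
2. no single independence relation entails it, even together with all dependence relations.

For every $k\ge2$ there is a model with $2k$ observed variables whose relations of order at most $k$ require selection bias, while the relations of each proper subset do not.

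**Proposition 2.** For every $h\ge1$ there is a fully observed DAG on $3h+1$ nodes with a tail in $\mathcal P_2$ that is not entailed by the relations, of any order, among fewer than $h+2$ variables.

The tail in Proposition 2 comes from transitivity along a causal path, each link of which needs its own evidence. So on an edge, an entailed "is not a cause" always has a short proof, while an entailed "is a cause" may not.

**Proposition 3.** For all $m\ge1$ and $h\ge2$ there are two DAGs without selection variables, with $10m+h+4$ observed nodes and MAGs of degree at most four, that are $(m-1)$-equivalent. Their completed PAGs contain $C_1\to\cdots\to C_h$ and $C_1\leftarrow\cdots\leftarrow C_h$, respectively.

Taking $h=m$ shows that, even at degree four, a constant fraction of the edges can remain unoriented until iteration $\Omega(n)$.

## 5 Conclusions

For acyclic models with latent confounders and selection bias, every arrowhead available at iteration $k$ comes from a conditional v-structure or Y-structure on at most $2k+3$ variables. Detectable selection bias comes from a crossing on at most $2k$ variables. Among the orientation rules, only R8–R10 produce marks whose evidence can be forced to grow with the graph when $k$ is fixed.

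The results have three limits. They concern edge-marks, and do not cover ancestral relations between nonadjacent nodes. They do not speed up the search for separating sets. Finally, completeness assumes a perfect oracle: a witness may involve distant nodes, whose dependence can be weak in finite samples.

# Supplementary

## A Correctness and Completeness

### A.1 Published results used

**Moralization** (Lauritzen et al., 1990). $X\perp Y\mid\mathbf Z$ holds if and only if $\mathbf Z\cup\mathbf S$ separates $X$ and $Y$ in the moral graph of the ancestors of $\{X,Y\}\cup\mathbf Z\cup\mathbf S$. In the moral graph, each node and its parents form a clique.

**MAGs** (Richardson and Spirtes, 2002). The MAG of a DAG joins the pairs that no set separates. The mark at $X$ on an edge to $Y$ is a tail if $X\in\mathrm{An}(Y)$, and an arrowhead otherwise. Its m-separations are the observed relations of the DAG, and every MAG arises from some DAG. For $X\notin\mathrm{An}(\emptyset)$, we have $X\in\mathrm{An}(Y)$ exactly when the MAG has a directed path from $X$ to $Y$.

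**Augmentation** (ibid.). A *district* of a node set $\mathbf N$ is a connected component of the bidirected edges inside $\mathbf N$. The *augmented graph* on $\mathbf N$ has the undirected edges of the MAG, and a clique on each district together with its parents. Then $X\perp Y\mid\mathbf Z$ holds if and only if $\mathbf Z$ separates the pair in the augmented graph on $\mathrm{An}(\{X,Y\}\cup\mathbf Z)$. The usual statement has the anterior set in place of $\mathrm{An}$. The additional nodes lie in $\mathrm{An}(\emptyset)$ and have no edge to the anterior set, so they make no difference.

**Markov equivalence** (Spirtes and Richardson, 1996). A path $X,Q_1,\dots,Q_j,C,D$ with $j\ge1$ is *discriminating* for $C$ if $X,D$ are nonadjacent and each $Q_i$ is a collider on the path and a parent of $D$. Two MAGs have the same separations if and only if they have the same skeleton, the same unshielded colliders, and the same collider status of $C$ on each path that is discriminating for $C$ in both.

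On such a path, every set separating $X$ from $D$ contains all the $Q_i$, and contains $C$ exactly when $C$ is a noncollider. The last statement also holds for an unshielded triple $X,C,D$.

**Orientation** (Zhang, 2008). Given the skeleton of a MAG and a separating set for each missing edge, rules R0–R10 produce its PAG. Only R0–R4 place arrowheads. Rules R8–R10 only turn edges $\circ\!\!\to$ into $\to$. Each of the other rules replaces circles, as follows.

- **R0.** In an unshielded triple $X,D,Y$ with $D$ outside the separating set, place both arrowheads at $D$.
- **R1.** In an unshielded triple $P,C,D$ with $P\,{*}\!\!\to C$ and a circle at $C$ towards $D$, orient $C\to D$.
- **R2.** If $C\to E\,{*}\!\!\to D$ or $C\,{*}\!\!\to E\to D$, and $C,D$ are adjacent, orient $C\,{*}\!\!\to D$.
- **R3.** If $X\,{*}\!\!\to D\leftarrow\!\!{*}\,Y$ is unshielded, and $C$ is adjacent to all three nodes with circles at $C$ towards $X$ and $Y$, orient $C\,{*}\!\!\to D$.
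- **R4.** On a discriminating path for $C$, orient $C\to D$ if $C$ is in the separating set, and $Q_j\leftrightarrow C\leftrightarrow D$ otherwise.
- **R5.** If all consecutive triples of a cycle of circle edges are unshielded, make its edges undirected.
- **R6.** If $W$ is on an undirected edge, place tails at $W$ on its other edges.
- **R7.** In an unshielded triple $V,W,X$ whose first edge has a tail at $V$ and a circle at $W$, place a tail at $W$ towards $X$.

**Chordal graphs** (Dirac, 1961). A node is *simplicial* if its neighbors form a clique. A chordal graph that is not complete has two nonadjacent simplicial nodes. Consequently, a chordal graph has an acyclic orientation without unshielded colliders. We also use that deleting a simplicial node changes no separation among the other nodes.

### A.2 Proof of Lemma 1

Treat each chosen pair $P,Q$ as follows.

- (a) If $P\in\mathrm{An}(Q)$ and $Q\notin\mathrm{An}(P)$, add $P\to Q$.
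- (b) If neither relation holds, add a latent parent of $P$ and $Q$.
- (c) If both hold, then $P,Q\in\mathrm{An}(\emptyset)$. Add a selection child of $P$ and $Q$.

The new edges of type (a) respect a topological order that lists the ancestors of $\mathbf S$ first, so the result is a DAG. No original node becomes a new ancestor of any set $\mathbf W\cup\mathbf S$. Hence $\mathrm{An}$ is unchanged. No set separates a chosen pair any longer, and no dependence is lost.

Now let $X\perp Y\mid\mathbf Z$ hold in $\mathcal D$, with $|\mathbf Z|\le k$. Let $\mathbf N$ be the set of ancestors of $\{X,Y\}\cup\mathbf Z\cup\mathbf S$, and let $H$ be its moral graph with $\mathbf Z\cup\mathbf S$ deleted. The *family* of a node consists of the node and its parents, excluding $\mathbf Z\cup\mathbf S$. Each family is a clique of $H$.

Take a chosen pair $P,Q\in\mathbf N$. It is not separated by $(\mathbf Z\cap\mathrm{An}(P,Q))\setminus\{P,Q\}$. So the moral graph of the ancestors of $\{P,Q\}\cup\mathbf S$ has a path from $P$ to $Q$ whose interior lies in $H$. If $Q\notin\mathrm{An}(P)$, then $Q$ has no child among those ancestors, so the path reaches $Q$ from one of its parents. Therefore:

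- in case (a), either $P\in\mathbf Z$, or $P$ is connected in $H$ to the family of $Q$;
- in case (b), the families of $P$ and $Q$ meet a common component of $H$, to which we assign the new latent node;
- in case (c), if $P,Q\notin\mathbf Z$, they lie in one component.

A new latent node with only one child in $\mathbf N$ is simplicial and can be ignored. Every new or enlarged family thus lies within one component, and $X\perp Y\mid\mathbf Z$ still holds.

When all pairs are chosen, the edges of $\mathcal G$ are exactly the $k$-inseparable pairs, and its marks record $\mathrm{An}$. A $k$-equivalent DAG gives a MAG with the same skeleton, and the two MAGs have a common separating set for each missing edge. They are therefore Markov equivalent. Conversely, every MAG equivalent to $\mathcal G$ comes from a DAG that is $k$-equivalent to $\mathcal D$. Hence the invariant marks of $\mathcal G$ are the $k$-entailed ones. ∎

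### A.3 Proof of Lemma 2

(1) Suppose that $V\in\mathrm{Col}(\iota)$ lies in $\mathrm{An}(\{X,Y\}\cup\mathbf Z)$. The moral paths from $V$ to $X$ and to $Y$ then lie in the moral graph for $\iota$. Together they connect $X$ and $Y$ while avoiding $\mathbf Z\cup\mathbf S$, a contradiction. It follows that a directed path from $V$ to an observed descendant avoids $\{X,Y\}\cup\mathbf Z\cup\mathbf S$. This path extends both connections to the descendant.

(2) Otherwise, let $Z$ be the last node of $\mathbf Z\setminus\mathrm{An}(X,Y)$ in a topological order. It is not an ancestor of $X$, $Y$, $\mathbf S$ or another node of $\mathbf Z$. The moral graph for $\mathbf Z\setminus\{Z\}$ is then a subgraph of the one for $\mathbf Z$, and does not contain $Z$. So $Z$ can be dropped. ∎

### A.4 Proof of Lemma 3

All edges below are edges of $\mathcal G$. Part 1 of Lemma 2 gives monotonicity of signatures.

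**(M)** If $V\in\mathrm{An}(V')$, then $\sigma(V)\subseteq\sigma(V')$. If $\sigma(V)\ne\emptyset$, then $V\notin\mathrm{An}(\emptyset)$.

Call an ordered pair *good* if it is direct or has a relay. We need three further facts.

**(F)** *If $C\,{*}\!\!\to D$ and $\sigma(D)\subseteq\sigma(C)$, then every $P\ne C$ with $P\,{*}\!\!\to D$ is adjacent to $C$.*

Otherwise, let $\iota$ be the relation listed for $(P,C)$. Its set omits the collider $D$, and $D$ is adjacent to both endpoints. So $\iota\in\sigma(D)\setminus\sigma(C)$, a contradiction.

**(E)** *Let $A,C_1,\dots,C_m,E$ be a relay, and let $E\to D$ with $\sigma(D)=\sigma(E)$. If $D$ is adjacent to $C_m$, then $A,C_1,\dots,C_m,D$ is a relay. Otherwise $A,C_1,\dots,C_m,E,D$ is a relay.*

An edge between $C_i$ and $D$ must be $C_i\to D$, since $D$ is a descendant of $C_i$. An edge between $A$ and $D$ must point into $D$, by (M). By (F) applied to $E\to D$, any such neighbor of $D$ is adjacent to $E$. The relay is chordless, so the only possible one is $C_m$.

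**(T)** *If $(C,E)$ is good, $E\to D$, and $C,D$ are adjacent, then $(C,D)$ is good.*

If $(C,D)$ is not direct, then $\sigma(E)\subseteq\sigma(D)\subseteq\sigma(C)$. So $(C,E)$ is not direct, and it has a relay. The three signatures are then equal, and (E) applies.

Now run the rules with the sets in $\mathcal R$. We show by induction that each arrowhead placed belongs to a good pair. By soundness, all marks placed are marks of $\mathcal G$.

- **R0.** The relation listed for $(X,Y)$ is in $\sigma(D)$, and in neither $\sigma(X)$ nor $\sigma(Y)$. Both pairs are direct.
- **R1.** Here $C\to D$. If $(C,D)$ is not direct, then $\sigma(D)=\sigma(C)$. If $(P,C)$ is direct, then $P,C,D$ is a relay. Otherwise (E) extends the relay for $(P,C)$ to one for $(C,D)$.
- **R2.** The form $C\,{*}\!\!\to E\to D$ is (T). For $C\to E\,{*}\!\!\to D$, suppose that $(C,D)$ is not direct. Then $\sigma(D)\subseteq\sigma(C)\subseteq\sigma(E)$, so $(E,D)$ has a relay. Hence $E\to D$, and (T) applies.
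- **R3.** The set listed for $(X,Y)$ contains $C$, since R0 left circles there, and it omits $D$. So $(C,D)$ is direct.
- **R4.** The pair $(C,Q_j)$ is good and $Q_j\to D$, so $(C,D)$ is good by (T). Suppose that $C$ is outside the set $\mathbf Z$ listed for $(X,D)$. All the $Q_i$ are in $\mathbf Z$, so the path from $X$ to $C$ is open. Also $C$ is adjacent to $D$. Thus $C$ is in the collider set of this relation, while $Q_j$ and $D$ are not. So $(Q_j,C)$ and $(D,C)$ are direct.

By Lemma 1, these are all the arrowheads of $\mathcal P_k$. ∎

### A.5 Proof of Lemma 4

Let $H$ be the augmented graph on $\mathrm{An}(A,D)$.

Suppose first that $A$ and $C$ are adjacent in $H$, which is so when $m=1$. Then $A,C,D$ is a path in the augmented graph of every query about $(A,D)$. So every separating set contains $C$, and the set listed for $(A,D)$ is as required.

From now on, $A$ and $C$ are nonadjacent in $H$, so $m\ge2$. Put $P=C_{m-1}$, and let $\mathbf Z$ be the irreducible set listed for $(P,D)$. By Lemma 2, $\mathbf Z\subseteq\mathrm{An}(D)$. Let $H_0\subseteq H$ be the augmented graph on $\mathrm{An}(D)$, and let $\Gamma$ be the component of $D$ in $H_0-\mathbf Z$. By irreducibility, $\mathbf Z$ is exactly the set of neighbors of $\Gamma$ in $H_0$. We will show that $\Gamma$ has the same neighbors in $H$.

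Let $\mathbf T$ be the set of proper descendants of $C$ in $\mathrm{An}(A,D)$. By (M), none of them is in $\mathrm{An}(A)$. So $\mathbf T\subseteq\mathrm{An}(D)$, and all its nodes have signature $\sigma(C)=\sigma(D)$. Let
$$\mathbf J=\{C\}\cup\{U\in\mathrm{An}(D):U\,{*}\!\!\to C\}.$$
This is a clique of $H_0$ containing $P$, so it is disjoint from $\Gamma$.

*Step 1. Every node of $\mathbf T$ is a child of $C$. Every node other than $C$ with an edge into $\mathbf T$ is adjacent to $C$.*

If $V\in\mathbf T$ is a child of $C$, then (F) gives the second claim for the edges into $V$. In particular, each parent of $V$ in $\mathbf T$ is adjacent to $C$, and so is a child of $C$. Now $D$ is a child of $C$, and every node of $\mathbf T$ has a directed path to $D$ inside $\mathbf T$. Both claims follow by induction backwards along these paths.

*Step 2. Let $\mathbf K$ be a district of $\mathrm{An}(A,D)$ that is not contained in $\mathbf T$. Then each $V\in\mathbf K\cap\mathbf T$ lies in the district of $C$ in $\mathrm{An}(D)$.*

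Follow a bidirected path in $\mathbf K$ from $V$ to the first node $U\notin\mathbf T$. Then $U$ has a bidirected edge to a child of $C$, so it is neither $C$ nor a parent of $C$. It is adjacent to $C$ by Step 1. It is not a child of $C$, because $U\notin\mathbf T$. Hence $U\leftrightarrow C$. If $U\in\mathrm{An}(D)$, we are done.

Otherwise $U\in\mathrm{An}(A)\setminus\mathrm{An}(D)$. Also $U\ne A$, because $A$ is not adjacent to $C$. Any edge between $U$ and some $C_i$ is bidirected, since $U\notin\mathrm{An}(C_i)$, and $C_i\notin\mathrm{An}(U)$ by (M). Applying (F) to $C_{i-1}\to C_i$ for $i=m,\dots,2$ gives $U\leftrightarrow C_1$. Thus
$$A\,{*}\!\!\to C_1\leftrightarrow U\leftrightarrow C,$$
which makes $A$ and $C$ adjacent in $H$, a contradiction.

*Step 3. If $V\in\Gamma\cap\mathbf T$, then every neighbor $V'$ of $V$ in $H$ is a neighbor in $H_0$ and lies in $\mathbf T\cup\mathbf J$.*

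The node $V$ is on no undirected edge. So some district $\mathbf K$ of $\mathrm{An}(A,D)$, together with its parents, contains both $V$ and $V'$. This district contains $V$ or a child of $V$, and that node is in $\mathbf T$.

If $\mathbf K\not\subseteq\mathbf T$, Step 2 puts that node in the district of $C$ in $\mathrm{An}(D)$. Since $P\to C$, the nodes $V$ and $P$ are then adjacent in $H_0$, contrary to $V\in\Gamma$. Hence $\mathbf K\subseteq\mathbf T\subseteq\mathrm{An}(D)$, and $V'$ is a neighbor of $V$ in $H_0$. Moreover, $V'$ is in $\mathbf T$ or is a parent of a node of $\mathbf T$. By Step 1, it lies in $\mathbf T\cup\mathbf J$.

*Conclusion.* The set $\Gamma$ is connected, contains $D\in\mathbf T$, and avoids $\mathbf J$. Step 3 therefore gives $\Gamma\subseteq\mathbf T$. It also shows that $\mathbf Z$ is the set of neighbors of $\Gamma$ in $H$, and that $\mathbf Z\subseteq\mathbf T\cup\mathbf J$.

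Every node of $\mathbf T\cup\mathbf J$ is equal or adjacent to $C$. The relay is chordless and $P\notin\Gamma\cup\mathbf Z$, so none of $A,C_1,\dots,C_{m-1}$ is in $\Gamma\cup\mathbf Z$. Hence $\mathbf Z$ separates $A$ from $D$ in $H$, which means $A\perp D\mid\mathbf Z$. Any subset of $\mathbf Z$ that omits $C$ leaves the relay open. ∎

### A.6 Proof of Theorem 1

*Witnesses are sound.* Take any DAG in which the relations of the witness hold. Lemma 2 gives $D\notin\mathrm{An}(\{X,Y\}\cup\mathbf Z)$, which settles case (V).

In case (Y), Lemma 2 gives $D\notin\mathrm{An}(A)$ and $C\in\mathrm{An}(A,D)$. Suppose $D\in\mathrm{An}(C)$. Since $D$ is not an ancestor of selection, it is a proper ancestor of $C$. Then $C$ is not an ancestor of $D$, so $C\in\mathrm{An}(A)$. This gives $D\in\mathrm{An}(A)$, a contradiction.

*Every placed arrowhead has a witness.* Let $A\in\mathrm{Base}(D)$, and let $\iota=(X\perp Y\mid\mathbf Z)$ be the relation chosen in step 3. Suppose $A\notin\{X,Y\}\cup\mathbf Z$. Since $A\notin\mathrm{Col}(\iota)$, we may assume $A\perp Y\mid\mathbf Z$. Step 3 verified $A\not\perp D\mid\mathbf Z$, so $D$ is in the collider set of this new relation. In every case, then, $A$ is one of the variables of a relation of order at most $k$ whose collider set contains $D$. Thus step 4 uses witnesses of type (V), and step 5 uses witnesses of type (Y).

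*Every arrowhead is placed.* Let $\mathcal R$ be exhaustive, so that step 1 gives the skeleton of $\mathcal P_k$. Take an arrowhead of $\mathcal P_k$ at $D$, on the edge to $C$, and apply Lemma 3.

If $(C,D)$ is direct, then $C\in\mathrm{Base}(D)$, because the pair is $k$-inseparable. Step 4 places the arrowhead.

Otherwise there is a relay starting at some $A$. For any $\iota\in\sigma(D)\setminus\sigma(A)$, the nodes $C_i$ lie in $\mathrm{Col}(\iota)$, and hence outside its conditioning set. So either $A$ is a variable of $\iota$, or the relay connects $A$ to $D$ given that set. Thus $A\in\mathrm{Base}(D)$. By Lemma 4, step 5 places the arrowhead.

An exhaustive list always exists, so every arrowhead of $\mathcal P_k$ has a witness. ∎

### A.7 Proof of Theorem 2

*A crossing entails $\mathbf Z\cup\mathbf Z'\subseteq\mathrm{An}(\emptyset)$.* Suppose that one of $A,B,A',B'$ is outside $\mathrm{An}(\emptyset)$, and take the last such node in a topological order. By Lemma 2, it is a proper ancestor of a node of the other pair. That node is later and is also outside $\mathrm{An}(\emptyset)$, a contradiction. So all four nodes are in $\mathrm{An}(\emptyset)$, and Lemma 2 extends this to both sets. In particular, $\mathbf S\ne\emptyset$.

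*Constructing crossings.* Fix an exhaustive list with irreducible sets. Let $U$ be the skeleton of $\mathcal G$ on the nodes with empty signature. By (M), this node set is closed under $\mathrm{An}$. By (F), it contains no unshielded collider. The Markov equivalence criterion then shows that the separations of $\mathcal G$ among these nodes are the ordinary separations of $U$.

Let $\mathbf Z$ be an irreducible set, of size at most $k$, for two nodes of $U$. By Lemma 2 it lies in $U$. Let $\Gamma_1,\Gamma_2$ be the components of the two nodes in $U-\mathbf Z$. Every node of $\mathbf Z$ has a neighbor in each, so $\mathbf Z$ is irreducible for every pair in $\Gamma_1\times\Gamma_2$.

Suppose that $A',B'\in\mathbf Z$ are nonadjacent. Their listed set $\mathbf Z'$ must contain some $A\in\Gamma_1$ and some $B\in\Gamma_2$. Therefore:

**(X)** If $\mathbf Z$ is not a clique, it is one of the two sets of a crossing of order $k$.

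In particular, every node on a chordless cycle of $U$, of length at least four, belongs to a crossing. Indeed, the set listed for its two neighbors on the cycle contains the node itself and a node of the opposite arc.

*Part 1.* It remains to show that, if there is no crossing, some DAG without selection is $k$-equivalent to $\mathcal D$. The undirected edges of $\mathcal G$ are those inside $\mathrm{An}(\emptyset)$. They form an induced subgraph of $U$, which is now chordal. Orient it acyclically without unshielded colliders, and call the resulting ancestral graph $\mathcal G'$.

For any query, the ancestral set in $\mathcal G'$ differs from the set $\mathrm{An}$ in $\mathcal G$ only by omitting nodes of $\mathrm{An}(\emptyset)$. Delete these nodes from the augmented graph of $\mathcal G$, children first. When a node is deleted, its only neighbors are its parents in $\mathcal G'$, so it is simplicial. What remains is the augmented graph of $\mathcal G'$. Thus $\mathcal G$ and $\mathcal G'$ have the same separations. Replacing each bidirected edge of $\mathcal G'$ by a latent parent gives the required DAG.

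*Part 2, rules R1 and R4.* For R1, take a witness for $C\notin\mathrm{An}(P)$, and the relation listed for $(P,D)$, whose set contains $C$. By Lemma 2, they entail $C\in\mathrm{An}(D)$. This uses at most $3k+4$ variables.

For R4, the set $\mathbf Z$ listed for $(X,D)$ contains $Q_1,\dots,Q_j,C$, so $j\le k-1$. Let $\mathbf W$ consist of $X$, $D$, $\mathbf Z$, and witnesses for the $2j$ arrowheads at the $Q_i$ on the path. Then
$$|\mathbf W|\le k+2+(2k-2)(2k+1)\le4k^2.$$
Take any DAG that is $k$-equivalent on $\mathbf W$, and apply Lemma 1 with $\mathbf W$ as its observed set. The resulting MAG has the edges of the path, the edges between the $Q_i$ and $D$, and those $2j$ arrowheads. In it, $\mathbf Z$ separates $X$ from $D$. Each $Q_i$ is in $\mathbf Z$, so induction on $i$, using the path $X,Q_1,\dots,Q_i,D$, gives $Q_i\to D$. The whole path is then discriminating, and $C$ is a noncollider on it. So $C\to D$ or $C\to Q_j\to D$, and $C\in\mathrm{An}(D)$.

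*Part 2, rules R5–R7.* First consider a tail at $W$ on an edge to $X$ that has no arrowhead in $\mathcal P_k$. If $\sigma(W)\ne\emptyset$, then in every $k$-equivalent DAG, $W$ is a proper ancestor of $X$ and not an ancestor of selection. This entails an arrowhead at $X$. If $\sigma(X)\not\subseteq\sigma(W)$, that arrowhead is entailed by Lemma 2. So the edge lies in $U$.

Tails on such edges come only from R5–R7, whose premises are again edges without arrowheads. We claim that *no sequence of deletions of simplicial nodes from $U$ deletes $W$ while $X$ is present*. This follows by induction on the rules.

- For R5, no node of the cycle can be the first of the cycle to be deleted.
- For R6, neither end of the undirected edge can be deleted before the other.
- For R7, $V$ cannot be deleted before $W$, and $W$ is not simplicial while $V$ and $X$ are present.

Delete simplicial nodes other than $X$ for as long as possible, and call the result $U'$. Then $W$ is in $U'$ and has two nonadjacent neighbors there. Their listed set $\mathbf Z$ contains $W$. A node of an irreducible set is never simplicial, so $\mathbf Z$ survives the deletions and stays irreducible.

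If $\mathbf Z$ is not a clique, (X) gives a crossing that entails $W\in\mathrm{An}(\emptyset)$.

If $\mathbf Z$ is a clique, let $\Gamma_1,\Gamma_2$ be the components of the two neighbors in $U'-\mathbf Z$. If $X\in\Gamma_i$, put $A_i=X$. Otherwise no node of $\Gamma_i$ is simplicial in the subgraph on $\Gamma_i\cup\mathbf Z$. By Dirac's lemma, this subgraph has a chordless cycle of length at least four. Choose $A_i\in\Gamma_i$ on that cycle. A crossing then entails $A_i\in\mathrm{An}(\emptyset)$. Finally, $A_1\perp A_2\mid[\mathbf Z]$ entails $W\in\mathrm{An}(A_1,A_2)\subseteq\mathrm{An}(X)$. At most $5k+1$ variables are used.

Any other tail placed by these rules results from one application of R6 or R7 to an edge just treated. For R6, the two tails of the premise entail $W\in\mathrm{An}(\emptyset)$. For R7, the premise gives $V\in\mathrm{An}(W)$, and the relation listed for $(V,X)$ gives $W\in\mathrm{An}(V,X)$. Together these imply $W\in\mathrm{An}(X)$. In both cases at most $10k+3$ variables are used. ∎

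## B Proofs of the Lower Bounds

### B.1 Proof of Proposition 1

Order the nodes as $Z_1,\dots,Z_k,X,Y,C_1,\dots,C_k,D$. Put $\mathbf Z=\{Z_i\}$, $\mathbf C=\{C_i\}$ and $\mathbf U=\mathbf Z\cup\{X,Y\}$. Include every forward edge, except $X\to Y$ and the edges from $\mathbf U$ to $D$. The independence relations are exactly:

- (i) $X\perp Y\mid\mathbf Z$;
- (ii) $U\perp D\mid\mathbf Z'$, for $U\in\mathbf U$ and $\mathbf Z'\supseteq\mathbf C$.

Relation (i) and $X\perp D\mid[\mathbf C]$ form a witness for $(C_k,D)$. We compare with two DAGs in which $D\to C_k$.

- $\mathcal D_1$ has the order $\mathbf Z,X,Y,D,\mathbf C$, and lacks only the edge between $X$ and $Y$. Its only independence relation is (i).
- $\mathcal D_2$ has the order $D,\mathbf C,\mathbf U$, and lacks only the edges between $D$ and $\mathbf U$. Its independence relations are exactly (ii).

This proves claim 2. If a node of $\mathbf C$ is hidden, no relation of type (ii) remains, and $\mathcal D_1$ agrees with $\mathcal D$. If a node of $\mathbf U$ is hidden, (i) disappears, and $\mathcal D_2$ agrees with $\mathcal D$. If $D$ is hidden, $\mathcal D_1$ again agrees. This proves claim 1.

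For selection bias, take $2k$ observed sources, and one selection child for each edge of the complete bipartite graph $K_{k,k}$. The relations are the separations of $K_{k,k}$, and its two sides form a crossing. Hiding one node turns the opposite side into a clique. The resulting graph is chordal, so its separations are those of a DAG without selection. ∎

### B.2 Proof of Proposition 2

The nodes are $E_0,\dots,E_h$, and $M_i,X_i$ for $0\le i<h$. The edges are
$$X_i\to M_i\leftarrow E_i,\qquad E_i\to E_j\ \text{ and }\ M_i\to E_j\ \ (j\ge i+1),\qquad X_i\to E_j\ \ (j\ge i+2).$$
Moralization gives $X_i\perp E_i$ and $X_i\perp E_{i+1}\mid[M_i,E_i]$.

In any 2-equivalent DAG, the second relation gives $E_i\in\mathrm{An}(X_i,E_{i+1})$. If $E_i$ were an ancestor of $X_i$ and not of selection, the first relation would fail. So $E_i\in\mathrm{An}(E_{i+1})$. By transitivity, the edge between $E_0$ and $E_h$ has a tail at $E_0$ in $\mathcal P_2$.

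A set that contains $E_0,E_h$ and has fewer than $h+2$ nodes omits both $M_i$ and $X_i$ for some $i$. Put
$$\mathbf U=\{E_j:j\le i\}\cup\{M_j,X_j:j<i\}.$$
Form $\mathcal D'$ by deleting $M_i$, $X_i$, and all edges from $\mathbf U$ to the nodes $E_j$ with $j>i$. Give each node of $\mathbf U$ a new latent parent, which is also a parent of all those $E_j$. In $\mathcal D'$ we have $E_0\notin\mathrm{An}(E_h)$. We show that the two DAGs agree on every query that avoids $M_i$ and $X_i$.

If no $E_j$ with $j>i$ is an ancestor of the query, the new latent nodes are simplicial in the moral graph, and the answers agree. Otherwise let $j$ be the largest such index, which is the same in both DAGs. Let $\mathbf K$ consist of $E_j$ and its parents in $\mathcal D$, other than $M_i$ and $X_i$.

In the moral graph of $\mathcal D$, the set $\mathbf K\supseteq\mathbf U$ is a clique. The nodes $M_i,X_i$ are adjacent only to each other and to nodes of $\mathbf K$. All edges not yet accounted for come from the nodes $M_l$ with $l>i$ and their parents.

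The moral graph of $\mathcal D'$ has those same edges. Its latent nodes form a clique, whose neighbors are exactly the nodes of $\mathbf K$ that are present. The absent nodes of $\mathbf K$ belong to $\mathbf U$, are outside the query, and have no neighbors in the first moral graph outside $\mathbf K\cup\{M_i,X_i\}$. So the answers agree in this case too. ∎

### B.3 Proof of Proposition 3

Each bidirected edge below stands for a latent parent. We extend, along a chain, the familiar configuration that requires nonadjacent separating nodes (Spirtes et al., 1999; Claassen et al., 2013).

A *gadget* has nodes $A,B$, and $T_i,U_i,V_i,U'_i,V'_i$ for $1\le i\le m$. Its edges are
$$U'_i\leftarrow U_i\leftarrow T_i\to V_i\to V'_i,$$
$$U_1\leftrightarrow\cdots\leftrightarrow U_m\leftrightarrow A,\qquad V_1\leftrightarrow\cdots\leftrightarrow V_m\leftrightarrow B,$$
$$U'_1\to\cdots\to U'_m\to B,\qquad V'_1\to\cdots\to V'_m\to A.$$
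Take two gadgets, with end nodes $A,B$ and $A^*,B^*$. Model 1 adds
$$A\leftrightarrow C_1\leftrightarrow B,\qquad C_1\to\cdots\to C_h,\qquad A^*\leftarrow C_h\to B^*.$$
Model 2 instead adds
$$A\leftarrow C_1\to B,\qquad C_1\leftarrow\cdots\leftarrow C_h,\qquad A^*\leftrightarrow C_h\leftrightarrow B^*.$$
Both graphs are ancestral and have degree at most four. Their *enlargements*, obtained by adding $A\leftrightarrow B$ and $A^*\leftrightarrow B^*$, are also ancestral.

*All four graphs are maximal.* By augmentation, a nonadjacent pair $X,Y$ that no set separates is joined by a collider path inside $\mathrm{An}(X,Y)$. In an ancestral graph, the first collider must be an ancestor of $Y$, and the last an ancestor of $X$. Neither endpoint can then be an ancestor of the other, so the whole path is bidirected.

Thus $X$ and $Y$ are each on a bidirected edge, and each has a proper ancestor on one. Only $A,B,A^*,B^*$ qualify, and the two gadgets share no district. In the enlargements, the pairs $A,B$ and $A^*,B^*$ are adjacent. In the models, the only bidirected path joining such a pair passes through $C_1$ or $C_h$, which is then an ancestor of neither endpoint. So no such pair $X,Y$ exists.

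*The models are $(m-1)$-equivalent.* In the moral graph of any query about $(A,B)$, the latent nodes of the two bidirected chains form two paths, attached to $A$ and to $B$. Each $T_i$ is adjacent to both paths. So a separating set must contain all $m$ nodes $T_i$, and the same holds in the second gadget. By Lemma 1, each model is $(m-1)$-equivalent to its enlargement.

The enlargements have the same skeleton and the same unshielded colliders. Their only triangles are $\{A,B,C_1\}$ and $\{A^*,B^*,C_h\}$. Within these triangles, no node has both an edge into it and a directed edge out of it. So there are no discriminating paths, and the enlargements are Markov equivalent.

*The completed PAGs disagree.* In Model 1, the triple $A,C_1,B$ is an unshielded collider. Rule R0, followed by R1 along the path, gives $C_1\to\cdots\to C_h$. In Model 2, the same argument starts from $C_h$ and gives the reverse orientation. ∎
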